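# Universality in total variation for the whole spectrum of a random circulant matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the joint law of all the eigenvalues of a real random circulant matrix, taken as an unordered set, is universal in total variation. The diagonal input has an arbitrary density. The other inputs are i.i.d., with a finite fourth moment and a density obeying a regularity condition which every bounded unimodal density satisfies. The likelihood ratio with respect to the Gaussian ensemble is asymptotically an explicit function of the trace, the row sum and the Hilbert–Schmidt norm. For such inputs we deduce a limit theorem for linear statistics with any square integrable test function, and Poisson statistics on all scales below the global one.

## 1. Introduction and main results

Let $\lambda_0,\dots,\lambda_{n-1}$ be the eigenvalues of an $n\times n$ random matrix. Universality is usually established for one statistic at a time, such as a linear statistic $\sum_k f(\lambda_k)$, an extreme eigenvalue, or the number of eigenvalues in a small window. In this article we treat all statistics at once for circulant matrices.

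Given real random variables $X_0,\dots,X_{n-1}$, called the *input*, let $C_n$ be the matrix with $(i,j)$-th entry $n^{-1/2}X_{(j-i)\bmod n}$. Its eigenvalues are
$$\lambda_k=\frac1{\sqrt n}\sum_{j=0}^{n-1}X_j\omega^{jk},\qquad \omega=e^{2\pi i/n},\quad k\in\mathbb Z_n,$$
and $\lambda_{-k}=\overline{\lambda_k}$. Put $m=\lfloor (n-1)/2\rfloor$. For independent standard Gaussian input, $\lambda_1,\dots,\lambda_m$ are i.i.d. with law $\gamma(dz)=\pi^{-1}e^{-|z|^2}dz$.

For other inputs the eigenvalues are dependent. Freedman and Lane [9] and Meckes [13] showed that their empirical law still tends to $\gamma$. Davis and Mikosch [5] proved that the largest moduli behave as in the Gaussian case. For the smallest modulus see [3, 12]. Faÿ and Soulier [7] used Edgeworth expansions to obtain central limit theorems for sums of nonlinear functions of $|\lambda_k|^2$, with a fourth cumulant term in the variance. Adhikari and Saha [1, 2] proved a central limit theorem for $\operatorname{Tr}P(C_n)$, with $P$ a polynomial, when the input has moments of all orders. They obtained convergence in total variation when the inputs are symmetric, subgaussian, smooth functions of Gaussian variables. They also observed that the linear term of $P$ is exceptional, since it reveals $X_0$.

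These results lead one to ask whether the spectrum itself is universal in total variation, and what else it reveals about the input. The *labelled* vector $(\lambda_k)$ determines the input, so it cannot be universal. We therefore consider
$$\Lambda_n=\big(\lambda_0,\ \lambda_{n/2}\text{ if $n$ is even},\ \text{the multiset of the remaining }\lambda_k\big).$$
Three functions of $\Lambda_n$ will play a special role:
$$X_0=\frac{\operatorname{Tr}C_n}{\sqrt n},\qquad U_n=\lambda_0=\frac1{\sqrt n}\sum_jX_j,\qquad V_n=\frac{\operatorname{Tr}C_nC_n^*-n}{\sqrt n}=\frac1{\sqrt n}\sum_j(X_j^2-1).$$

**Definition 1.** For a probability density $\rho$ let $\underline\rho_h(x)=\operatorname{ess\,inf}_{|y-x|\le h}\rho(y)$. We call $\rho$ *regular* if there are $a>0$ and $C\ge1$ such that, for all $x$ and all $0<h\le 1/C$,
$$\text{(R1)}\quad \int\underline\rho_h\ge1-Ch^a,\qquad\qquad \text{(R2)}\quad\int_{x-h}^{x+h}\rho\le C\int_{x-Ch}^{x+Ch}\underline\rho_h .$$

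For example, every bounded unimodal density is regular. Its level sets are intervals, and passing to $\underline\rho_h$ shortens each by at most $2h$, which gives (R1). If $u>0$ is the essential supremum of $\rho$ on $[x-h,x+h]$, the interval $\{\rho\ge u/2\}$ meets $[x-h,x+h]$ and has length bounded below, which gives (R2). This covers the uniform, exponential, Student and all log-concave densities. The class is closed under affine maps, finite mixtures, and convolution with an arbitrary law.

Our standing assumption is the following.

**(A)** The $X_j$ are independent and $X_0$ has a density $\rho_*$. For $j\ge1$ they have a common law $\mu$ with a regular density $\rho$, mean $0$, variance $1$, third moment $M_3$ and finite fourth moment $M_4$.

Let $\varphi_t$ be the density of $N(0,t)$. Put $\tau=M_4-1-M_3^2$, which is positive because $\mu$ is not a two-point law. Define
$$\ell_0(u,v)=\frac{\varphi_\tau(v-M_3u)}{\varphi_2(v)},\qquad \ell(x,u,v)=\frac{\rho_*(x)}{\varphi_1(x)}\,\ell_0(u,v).$$
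Write $W_n=(X_0,U_n,V_n)$. Let $W=(\xi,U,V)$ have independent centred Gaussian coordinates with variances $1,1,2$.

**Theorem 2.** *Assume (A). Let $Q_n$ be the density of the law of $\Lambda_n$ with respect to its law for standard Gaussian input. Then, under Gaussian input,*
$$Q_n-\ell(W_n)\longrightarrow0\quad\text{in probability}.$$
*Moreover $(Q_n)$ is uniformly integrable, and for every bounded continuous $\chi:\mathbb R^3\to\mathbb R$,*
$$\mathbf E|Q_n-\chi(W_n)|\longrightarrow \mathbf E|\ell(W)-\chi(W)|.\tag{1}$$

Thus forgetting the labels asymptotically erases everything about $\mu$ except $M_3$ and $M_4$.

**Corollary 3.** *Under (A), the law of $\Lambda_n$ is contiguous to its law for Gaussian input. For two inputs satisfying (A),*
$$d_{TV}(\Lambda_n,\Lambda_n')\longrightarrow\tfrac12\mathbf E|\ell(W)-\ell'(W)|.$$
*The limit is zero if and only if $\rho_*=\rho_*'$ a.e., $M_3=M_3'$ and $M_4=M_4'$.*

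Contiguity, and closeness in total variation, pass to all functions of $\Lambda_n$. Examples are the full vector of order statistics of the periodogram and the spectrum of the reverse circulant matrix.

Next we return to linear statistics. Let $Z$ have law $\gamma$. For a Borel function $f:\mathbb C\to\mathbb R$ in $L^2(\gamma)$ put $f_e(z)=\frac12(f(z)+f(\bar z))$ and
$$a_f=2\mathbf E[f(Z)\operatorname{Re}Z],\quad b_f=\mathbf E[f(Z)(|Z|^2-1)],\quad \sigma_f^2=2\operatorname{Var}f_e(Z)-a_f^2+(M_4-3)b_f^2.$$

**Theorem 4.** *Under (A), for every such $f$,*
$$S_n:=\frac{\sum_kf(\lambda_k)-n\mathbf Ef(Z)}{\sqrt n}\stackrel d\longrightarrow a_fX_0+N(0,\sigma_f^2),$$
*with independent summands. If the law of $f_e(Z)$ has a nonzero absolutely continuous part, the convergence holds in total variation.*

For $f=\operatorname{Re}\sum_{l\ge1}a_lz^l$, a polynomial with real coefficients, the limit is $a_1X_0+N(0,\sum_{l\ge2}l!\,a_l^2)$. So for inputs satisfying (A), the total variation limit of [2] needs neither symmetry nor subgaussian tails. Indicators of arbitrary Borel sets are allowed in the first assertion. For $f=\log|z|$ we get a central limit theorem in total variation for $\log|\det C_n|$, with $\sigma_f^2=\pi^2/12+(M_4-3)/4$.

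**Theorem 5.** *Assume (A). Let $D_n$ be Borel subsets of the open upper half-plane with $\gamma(D_n)\to0$. Then the total variation distance between the point process of eigenvalues in $D_n$ and the Poisson process of intensity $n\gamma|_{D_n}$ tends to zero.*

**Remark 6.** Hypotheses of the kind made in (A) cannot be avoided.

(i) Contiguity makes $V_n$ tight, which forces $M_4<\infty$.

(ii) If $\mu$ has a singular part, the absolutely continuous part of the input law has exponentially small mass. Averaging over finitely many relabellings does not change this, so $\Lambda_n$ is asymptotically singular to the Gaussian spectrum.

(iii) A density alone is not enough. There are at most $n!$ relabellings, so $Q_n$ is at least $1/n!$ times the likelihood ratio of the input. If $\rho(x)\asymp|x|^{-1}\log^{-3/2}(1/|x|)$ near $0$, the logarithm of that ratio is of order $n^2$ under $\mu$, and we again have singularity.

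We do not know whether regularity can be replaced by finite entropy.

The proof has two parts, as in the work of Johansson [11] and Tao and Vu [17] on Wigner matrices. One treats inputs with a Gaussian component, and rests on a permanent bound of Han and Niles-Weed [10]. The other removes that component by matching moments. This is the main difficulty, since our test functions are arbitrary bounded functions of all $n$ eigenvalues. Their only useful property is invariance under relabelling. We show that randomly permuting nearby eigenvalues acts on a sparse set of input coordinates like a strong Ornstein–Uhlenbeck smoothing.

In Section 2 we derive Theorem 2 from two propositions, which are proved in Sections 3 and 4. Section 5 contains the proofs of Theorems 4 and 5.

## 2. Proof of Theorem 2

We begin with notation. For $x\in\mathbb C^n$ let $\hat x_k=n^{-1/2}\sum_jx_j\omega^{jk}$. Put $\mathcal K=\{k\in\mathbb Z_n:2k\ne0\}$, and call the other frequencies *real*. Let $\mathcal G$ be the group of permutations $\pi$ of $\mathbb Z_n$ which fix the real frequencies and satisfy $\pi(-k)=-\pi(k)$. It acts orthogonally on $\mathbb R^n$ by permuting Fourier coefficients. The functions of $\Lambda_n$ are exactly the $\mathcal G$-invariant functions of the input. Hence $Q_n$ is the $\mathcal G$-average of the likelihood ratio of the input.

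Let $d_n(\mu,\mu')$ be the total variation distance between the laws of $\Lambda_n$ when $X_0$ is standard Gaussian and the other inputs have law $\mu$, respectively $\mu'$. Let $N_s^\circ$ be $N(0,s^2)$ conditioned on $[-s\log n,s\log n]$. Constants $c,C$ may change from line to line, and $n$ is always large.

**Proposition 7.** *There is an absolute constant $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $B\ge1$, some integer $K=K(\eta,B)$ has the following property. Let $\delta=n^{-\eta}$, $n^{-\eta_0}\le s\le1/10$ and $s\le L\le s\delta^{-1/2}$. Consider mixtures of probability measures*
$$\mu=(1-w)\,\nu*N_s^\circ+\sum_iw_i\mu_i,\qquad \mu'=(1-w)\,\nu*N_s^\circ+\sum_iw_i\,\nu_i*N_s^\circ,$$
*with $w=\sum_iw_i\le\delta^{22}$. Suppose that $\mu_i$ and $\nu_i*N_s^\circ$ are supported in a common interval $J_i$ of length $L$, have densities at most $n^B$, and have the same moments of order less than $K$. Suppose that $\mu'$ has variance at least $3/4$ and fourth moment at most $C_0$. Then $d_n(\mu,\mu')\le n^{-1/10}$ for $n\ge n_0(\eta,B,C_0)$.*

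**Proposition 8.** *Fix $0<r<1$. Let $X_0$ be standard Gaussian, and let $X_j=rY_j+\sqrt{1-r^2}\,G_j$ for $j\ge1$. Here all variables are independent, the $G_j$ are standard Gaussian, and the $Y_j$ have a common law which may depend on $n$. Suppose that $Y_1^4$ is uniformly integrable and*
$$\mathbf EX_1=o(n^{-1/2}),\quad \mathbf EX_1^2=1+o(n^{-1/2}),\quad \mathbf EX_1^3\to M_3,\quad \mathbf EX_1^4\to M_4,$$
*with $\tau>0$. Then $Q_n-\ell_0(U_n,V_n)\to0$ in probability under Gaussian input.*

To connect the two propositions we need two elementary lemmas. An *$h$-piece* is a probability density supported in an interval of length $C_1h$ and bounded below by $1/(C_1h)$ on a subinterval of length $h$. The constant $C_1$ depends only on $\rho$.

**Lemma 9.** *Let $\rho$ be regular and $h\le h_0(\rho)$. Put $I_i=[ih,(i+1)h)$ and $\psi_i=1_{I_i}*N^\circ_{h/\log n}$. Then*
$$\rho=\sum_ib_i\psi_i+\sum_iw_i\rho_i,\qquad b_i,w_i\ge0,\qquad\sum_iw_i\le Ch^a,$$
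*where $\rho_i$ and $\psi_i/h$ are $h$-pieces supported within $C_1h$ of $ih$.*

*Proof.* We have $\sum\psi_i=1$ and $\psi_i\ge1/2$ on $I_i$. Let $d_i$ be the essential infimum of $\rho$ on $I_{i-1}\cup I_i\cup I_{i+1}$, which carries $\psi_i$. Put $r_i=(\rho-d_i)\psi_i\ge0$ and $v_i=\int r_i$. Since $\underline\rho_{2h}\le d_i$ on $I_i$, (R1) gives $\sum v_i=1-h\sum d_i\le Ch^a$. By (R2), $v_i\le Chd_{i'}$ for some $i'$ with $|i'-i|\le C$.

Set $w_i\rho_i=r_i+c(v_i/h)\psi_{i'}$. Each index occurs boundedly often as $i'$. So for small $c$, the total coefficient taken from $d_l\psi_l$ is at most $d_l$. What remains is $b_l$. ∎

**Lemma 10.** *Given $K$, there is $\varepsilon=\varepsilon(K,C_1)>0$ with the following property. Let $\tilde\rho$ be an $h$-piece on an interval $J$. Let $\tilde\nu$ be obtained from $\tilde\rho$ by moving mass a distance at most $\varepsilon h$, and let $s\le\varepsilon h$. Then some probability measure $\nu$ on $J$ is such that $\nu*N_s^\circ$ and $\tilde\nu$ have the same moments of order less than $K$.*

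*Proof.* Translate and scale so that the subinterval is $[0,1]$. The required moments of $\nu$ solve a triangular linear system, and differ from those of $\tilde\rho$ by $O(\varepsilon)$. They are attained by adding to $\tilde\rho$ a polynomial on $[0,1]$ of degree less than $K$ and size $O(\varepsilon)$. For small $\varepsilon$ the sum is nonnegative. ∎

Granting Propositions 7 and 8, we now prove the theorem.

*Proof of Theorem 2.* First let $X_0$ be standard Gaussian. Put $\kappa=\min(\eta_0/3,10^{-3})$, $h=n^{-\kappa}$ and $s=h/\log n$, and decompose $\rho$ by Lemma 9.

*Step 1: bounded pieces.* Let $B=5+3/a$. Cut $\rho_i$ at height $n^B/2$ and spread the excess uniformly over its subinterval. This gives an $h$-piece $\tilde\rho_i\le n^B$. Let $\tilde\mu$ be the resulting law.

Since $\underline\rho_{1/u}\le u/2$, (R1) gives $\int_{\rho>u}\rho\le Cu^{-a}$ for large $u$. The pieces with $|ih|>n$ or $w_i<n^{-5}$ have total weight $O(n^{-3})$. The others are cut only where $\rho>n^{B-5}/2$. Hence the total mass moved is $O(n^{-3})$, and $d_n(\mu,\tilde\mu)\to0$. Mass moves a distance at most $1$, so by Hölder's inequality the first four moments change by $O(n^{-3/4})$.

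*Step 2: a small Gaussian component.* Let $\eta=\min(\eta_0,a\kappa/23)$. By Lemma 10, choose $\nu_i$ so that $\nu_i*N_s^\circ$ has the same moments as $\tilde\rho_i$ of order less than $\max(5,K(\eta,B))$. Put
$$\nu^{(1)}=\sum_i b_i1_{I_i}\,dx+\sum_iw_i\nu_i,\qquad \mu^{(1)}=\nu^{(1)}*N_s^\circ.$$
Proposition 7 with $L=(C_1+2)h$ gives $d_n(\tilde\mu,\mu^{(1)})\to0$.

*Step 3: a fixed Gaussian component.* By Lemma 9 at the scale $h_0$, $\rho=\sum_lv_l\bar\rho_l$ is a mixture of $h_0$-pieces. The measure $\nu^{(1)}$ arises from $\mu$ by moving mass a distance $O(h)$. Applying this transport to each piece gives $\nu^{(1)}=\sum_lv_l\bar\nu_l$. Lemma 10 provides a fixed $s_0\in(0,1/2]$ and measures $\nu_l'$ such that $\nu'_l*N^\circ_{s_0}$ has the same moments as $\bar\nu_l$ of order less than $\max(5,K(3\kappa,1))$. Put
$$\mu^{(2)}=\sum_lv_l\,\nu_l'*N_{s_0}^\circ*N_s^\circ.$$

Interpolate linearly from $\mu^{(1)}$ to $\mu^{(2)}$ in $\lceil n^{66\kappa}\rceil$ equal steps. Proposition 7 applies to each step, with $\eta=3\kappa$, $B=1$ and $L=\log^2n$. Thus $d_n(\mu^{(1)},\mu^{(2)})\le2n^{66\kappa-1/10}\to0$.

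Replacing $N^\circ_{s_0}$ by $N(0,s_0^2)$ changes $\mu^{(2)}$ and its first four moments by less than any power of $n$. The law $\sum v_l\nu_l'*N_s^\circ$ can be coupled with $\mu$ at bounded distance, so its fourth power is uniformly integrable. Proposition 8 with $r^2=1-s_0^2$ now gives $Q_n-\ell_0(U_n,V_n)\to0$ in probability.

*Step 4: general $X_0$.* Since $X_0$ is an invariant function, changing its law multiplies $Q_n$ by $(\rho_*/\varphi_1)(X_0)$. This proves the first assertion. Up to $o_P(1)$, the pair $(U_n,V_n)$ is independent of $X_0$. Hence $(Q_n,W_n)\stackrel d\to(\ell(W),W)$. As $Q_n\ge0$ and $\mathbf EQ_n=1=\mathbf E\ell(W)$, uniform integrability and (1) follow. ∎

*Proof of Corollary 3.* Uniform integrability of $Q_n$ gives contiguity. For two inputs, $(Q_n,Q_n')\stackrel d\to(\ell(W),\ell'(W))$, so $\mathbf E|Q_n-Q_n'|$ converges as stated. Under the tilt by $\ell$, the variable $\xi$ has density $\rho_*$, while $\operatorname{Cov}(U,V)=M_3$ and $\operatorname{Var}V=M_4-1$. This gives the last assertion. ∎

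## 3. Proof of Proposition 7

Put $p=\delta^{22}$ and $t=\delta^7n$. For each $j\ne0$ independently, choose a component of the mixture. If component $i$ is chosen, put $\sigma_j=1$ and let $\theta_j$ be the midpoint of $J_i$. Otherwise put $\sigma_j=0$ and sample $\theta_j$ from $\nu$. Let $\sigma_0=0$ and $\theta_0\sim N(0,1-s^2)$. The hypotheses give $\mathbf E\theta_j^4\le C$ and $\operatorname{Var}\theta_j\ge1/2$.

Let $S=\{j:\sigma_j=1\}$. Write $\mathbb R^S$ for the real vectors supported on $S$, and $P_S$ for the coordinate projection. For $y\in\mathbb R^n$, $N(y,s^2)$ is the Gaussian law with mean $y$ and covariance $s^2$ times the identity.

We shall round the Fourier coefficients of the mean to a lattice, so that many of them coincide. Let $\gamma_u(z)=(\pi u^2)^{-1}e^{-|z|^2/u^2}$, $s_1=\delta s$ and $s_2^2=s^2-s_1^2$. Define
$$\mathbb L=\frac{s_1}{\log n}\Big((\mathbb Z+\tfrac12)+i(\mathbb Z+\tfrac12)\Big),\qquad f_c(z)=\frac{\gamma_{s_1}(c-z)}{\sum_{c'\in\mathbb L}\gamma_{s_1}(c'-z)}\quad(c\in\mathbb L).$$
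By Poisson summation, uniformly in $x,z\in\mathbb C$ and $u\ge s_1/2$,
$$\sum_cf_c(z)\gamma_u(x-c)=(1+O(n^{-3}))\,\gamma_{\sqrt{s_1^2+u^2}}(x-z).\tag2$$
In the same way, $\sum_c|\nabla^qf_c|\le Cs_1^{-q}$ for $q\le3$, and $\sum_cf_c(z)|c-z|^2\le Cs_1^2$.

A *rounding* of $y\in\mathbb R^n$ is a random $A\in\mathbb R^n$ whose coefficients $\hat A_k$, $0\le k\le n/2$, are independent. For $1\le k\le m$ we require $\mathbf P(\hat A_k=c)=f_c(\hat y_k)$. At real frequencies $\hat A_k\sim N(\hat y_k,s_1^2)$.

Let $T=-T\subset\mathbb Z_n$ contain the real frequencies. The *classes* of $(A,T)$ are the nonempty sets $\{k\notin T:\hat A_k=c\}$. They come in disjoint pairs $g,-g$, because $\mathbb L$ avoids the real axis. Let $\Pi_{A,T}$ be the orthogonal projection onto the vectors which vanish on $T$ and are constant on classes. Call $A$ *good* if, for some such $T$ with $|T|\le t$,
$$\|\Pi_{A,T}\hat x\|\le\delta^3\|x\|\qquad\text{for all }x\in\mathbb R^S.$$

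**Lemma 11.** *With probability at least $1-n^{-1/8}$, the pair $(\theta,S)$ has the following properties.*

1. *$|S|\le2pn$.*
2. *$\|\hat x1_T\|\le\delta^3\|x\|$ whenever $x\in\mathbb R^S$ and $|T|\le13t$.*
3. *A rounding of $\theta$ is good with conditional probability at least $1/2$.*

**Lemma 12.** *Fix $(\theta,S)$ with these properties. Let $y=\theta$ off $S$ and $|y_j-\theta_j|\le2L$ on $S$. Let $R\subset S$ and $H(x)=\prod_{j\in R}H_j(x_j)$, where $|H_j|\le1$ and $H_j$ is orthogonal in $L^2(N(y_j,s^2))$ to the polynomials of degree less than $K$. Then, for every invariant $\Phi$ with $|\Phi|\le1$,*
$$\Big|\int\Phi H\,dN(y,s^2)\Big|\le C(2\delta)^{K|R|}+Ce^{-\delta^{21}n}.$$

We first deduce the proposition from these lemmas.

*Proof of Proposition 7.* Condition on $\theta$ and on the chosen components, in the event of Lemma 11. For $j\in S$ with component $i$, let $g_j$ be the density of $\mu_i-\nu_i*N_s^\circ$. Up to an error $O(ne^{-c\log^2n})$ in total variation, the two conditional laws of the input are
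$$\bigotimes_{j\notin S}N(\theta_j,s^2)\otimes\bigotimes_{j\in S}\big(\nu_{i(j)}*N(0,s^2)+g_j\big)$$
and the same product without the $g_j$.

Since $g_j$ has $K$ vanishing moments, its $K$-fold primitive $\Psi$ is supported in $J_i$, and $|\Psi^{(q)}|\le n^BL^{K-q}$. Take a smooth partition of unity $\chi_l(x)=\chi(x/s-l)$, with $\chi$ supported in $[-1,1]$. Then $g_j=\sum_l(\chi_l\Psi)^{(K)}$. There are at most $4L/s$ terms. Each has $K$ vanishing moments, is supported within $s$ of $sl$, and is bounded by $C_Kn^B(L/s)^K$.

Thus $g_j$ is a linear combination of signed measures $H_j\,dN(y_j,s^2)$ as in Lemma 12. The absolute values of its coefficients have sum at most $\Upsilon=C_Kn^B\delta^{-(K+1)/2}$. Each $\nu_i*N(0,s^2)$ is a mixture of laws $N(y_j,s^2)$ with $y_j\in J_i$.

Expand the product according to the set $R$ of coordinates where $g_j$ is taken. By Lemma 12, the two expectations of $\Phi$ differ by at most
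$$C\big[(1+\Upsilon(2\delta)^K)^n-1\big]+Ce^{-\delta^{21}n}(1+\Upsilon)^{2pn}.$$
For $K\ge1+2(B+4)/\eta$ we have $\Upsilon(2\delta)^K\le n^{-3}$. Also $\log\Upsilon=O(\log n)$ and $p=\delta^{22}$. So both terms are $O(n^{-2})$. Adding the exceptional probability $n^{-1/8}$ completes the proof. ∎

*Proof of Lemma 12.* Let $A$ be a rounding of $y$.

*Step 1: $A$ is almost good.* Let $\Delta(A)$ be the least number of the values $\hat A_1,\dots,\hat A_m$ that must be changed to make $A$ good. We can couple $A$ with a rounding of $\theta$ so that the expected number of differing values is at most
$$\frac C{s_1}\sum_k|\hat y_k-\hat\theta_k|\le \frac{Cn\sqrt p\,L}{\delta s}=o(t).$$
Hence $\mathbf P(\Delta\le t)\ge1/3$. The bounded differences inequality gives $\mathbf P(\Delta>2t)\le e^{-c\delta^{14}n}$.

Suppose $\Delta(A)\le2t$, and fix $\mathcal E\subset\{1,\dots,m\}$ with $|\mathcal E|\le t$. Let $A^\circ$ be a nearest good vector, with associated set $T^\circ$. Take a symmetric set $T_1$ of size at most $6t$ containing $\mathcal E$ and the changed frequencies. Let $T$ be the union of $T^\circ$, $T_1$, and those classes of $(A^\circ,T^\circ)$ which have at least half their elements in $T_1$. Then $|T|\le13t$.

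The classes of $(A,T)$ are the sets $g\setminus T_1$, with $g$ among the remaining classes of $(A^\circ,T^\circ)$. For these,
$$\frac{|\sum_{g\setminus T_1}\hat x_k|^2}{|g\setminus T_1|}\le4\frac{|\sum_g\hat x_k|^2}{|g|}+2\sum_{g\cap T_1}|\hat x_k|^2.$$
Therefore $\|\Pi_{A,T}\hat x\|^2+\|\hat x1_T\|^2\le7\delta^6\|x\|^2$ on $\mathbb R^S$.

*Step 2: a random relabelling moves $\mathbb R^S$ almost orthogonally to itself.* Let $\pi$ be uniform on the subgroup of $\mathcal G$ which fixes $T$ pointwise and preserves each class. Then $\pi A=A$. On Fourier coefficients, $\mathbf E\pi$ is the projection $\Pi_{A,T}+1_T$. So $|\mathbf E\langle x,\pi x'\rangle|\le7\delta^6$ for unit vectors $x,x'\in\mathbb R^S$.

Delete from $\hat x$ and $\hat x'$ the coefficients of modulus greater than $t^{-1/2}$. There are at most $t$ of these in each vector. By property 2, the deletion changes $\langle x,\pi x'\rangle$ by at most $2\delta^3$ for every $\pi$. After the deletion, a transposition together with its mirror image changes the inner product by at most $8/t$. Exposing $\pi$ one value at a time and applying Azuma's inequality, we get
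$$\mathbf P\big(|\langle x,\pi x'\rangle|>6\delta^3\big)\le2e^{-c\delta^6t^2/n}=2e^{-c\delta^{20}n}.$$
A union bound over a $1/4$-net of size $9^{|S|}$ yields
$$\mathbf P\big(\|P_S\pi P_S\|>\delta^2\big)\le e^{-c\delta^{20}n}.\tag3$$

*Step 3: smoothing.* By (2), the density of $N(y,s^2)$ equals the density of $\mathbf E_AN(A,s_2^2)$ multiplied by
$$\prod_{k=1}^m(1+\varepsilon_k(\hat x_k))=\sum_{\mathcal E\subset\{1,\dots,m\}}\varepsilon_{\mathcal E}(x),\qquad \varepsilon_{\mathcal E}(x)=\prod_{k\in\mathcal E}\varepsilon_k(\hat x_k),$$
where $|\varepsilon_k|\le n^{-2}$. The sets with $|\mathcal E|>t$ contribute at most $2n^{-t}$ to the integral.

Let $|\mathcal E|\le t$ and $\Delta(A)\le2t$. Both $\Phi\varepsilon_{\mathcal E}$ and $N(A,s_2^2)$ are invariant under the subgroup of Step 2. We may therefore average $H$ over that subgroup. The Cauchy–Schwarz inequality gives
$$\Big|\int\Phi\varepsilon_{\mathcal E}H\,dN(A,s_2^2)\Big|\le n^{-2|\mathcal E|}\big(\mathbf E_\pi\langle H,H\circ\pi\rangle\big)^{1/2},$$
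with inner product in $L^2(N(A,s_2^2))$.

Let $H^{(d)}$ be the Hermite component of $H$ of degree $d$ in this space. It corresponds to a symmetric $d$-tensor on $\mathbb R^S$. Hence $|\langle H^{(d)},H^{(d)}\circ\pi\rangle|\le\|P_S\pi P_S\|^d\|H^{(d)}\|^2$. By (3),
$$\mathbf E_\pi\langle H,H\circ\pi\rangle\le I(A)+e^{-c\delta^{20}n},\qquad I(A):=\sum_d\delta^{2d}\|H^{(d)}\|^2.$$
With independent standard Gaussian vectors $G,G'$, Mehler's formula reads
$$I(A)=\mathbf E_G\Big|\mathbf E_{G'}H\big(A+s_2\delta G+s_2\sqrt{1-\delta^2}\,G'\big)\Big|^2.$$

By (2), the density of $A+s_2\delta G$ is at most twice that of $N(y,s_1^2+\delta^2s_2^2)$. Moreover $s_1^2+\delta^2s_2^2\le2\delta^2s^2$. In $L^2(N(y,s^2))$, the function $H$ has norm at most $1$ and no Hermite component of degree below $K|R|$. Mehler's formula in that space therefore gives
$$\mathbf E_AI(A)\le2(2\delta^2)^{K|R|}.$$
Finally, $\sum_{\mathcal E}n^{-2|\mathcal E|}\le2$. Summing over $\mathcal E$ and adding the contribution of $\{\Delta>2t\}$ proves the lemma. ∎

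For Lemma 11 we use two known results. The first is the restricted isometry property of random Fourier samples; see [16] and [8, Chapter 12].

**Result 13.** *Let $j_1,\dots,j_M$ be independent and uniform on $\mathbb Z_n$, with $M\ge Cq\log^4n$. With probability at least $1-1/n$, every $x\in\mathbb C^n$ with at most $q$ nonzero Fourier coefficients satisfies $\sum_l|x_{j_l}|^2\le2(M/n)\|x\|^2$.*

The second is the moment form of the Efron–Stein inequality [4].

**Result 14.** *Let $F$ be a function of independent variables, and let $F^{(i)}$ be its value after the $i$-th variable is resampled. For $q\ge2$,*
$$\|F-\mathbf EF\|_q\le C_q\Big\|\Big(\sum_i|F-F^{(i)}|^2\Big)^{1/2}\Big\|_q.$$

*Proof of Lemma 11.* Property 1 follows from Chernoff's bound. The set $S$ can be coupled inside a Bernoulli$(p)$ subset of $\mathbb Z_n$. That subset is the range of a Poisson number of uniform samples, with mean at most $2pn$. So with overwhelming probability $S$ lies in the range of $M=\lceil Ct\log^4n\rceil$ samples. Since $2M/n\le\delta^6$, Result 13 and taking adjoints give property 2.

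Property 3 needs more work, because $S$ and $\theta$ are dependent. Let $\mathbb L_0=\{c\in\mathbb L:|c|\le\delta^{-4}\}$ and $D=|\mathbb L_0|$. We write $\Theta$ for any factor of the form $C(\log n/\delta s)^{C'}$ with $C'$ absolute. Thus $D\le\Theta$. We choose $\eta_0$ so small that each of the finitely many such factors below is at most $n^{0.01}$.

For $u\in\mathbb C^{\mathbb L_0}$ put
$$x^u_j=n^{-1/2}\sum_{k\in\mathcal K}\omega^{-jk}\sum_cu_cf_c(\hat\theta_k),$$
and write $x^c$ when $u$ is the basis vector at $c$. We claim that, with probability at least $1-n^{-1/7}$,
$$\|P_Sx^u\|^2\le C\sqrt p\,\|x^u\|^2+n^{0.95}|u|^2\qquad\text{for all }u.\tag4$$

*Step 1: the coordinates $x_j^u$, $j\ne0$, are not large.* Condition on $\max_j|\theta_j|\le n^{0.3}$, which fails with probability $O(n^{-0.2})$. This keeps the pairs $(\theta_j,\sigma_j)$ independent, and changes our moment bounds only by constants. For $|u|=1$, Parseval's identity shows that $\theta\mapsto x^u$ is $\Theta$-Lipschitz, and that
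$$\|x^u\|\le\sqrt n,\qquad\|\partial_i^2x^u\|\le\Theta n^{-1/2}.\tag5$$

Suppose that $F(\theta)$ satisfies $\|\nabla F\|\le\Theta$ and $|\partial_i^2F|\le\Theta n^{-1/2}$. Taylor's formula gives
$$\sum_i|F-F^{(i)}|^2\le\Theta n^{0.6}\Big(1+\frac1n\sum_i(\theta_i-\theta_i')^2\Big).\tag6$$
The last average is a sum of independent terms in $[0,1]$ and has bounded mean. So all its moments are bounded.

Lindeberg's replacement argument shows that $\mathbf E\sum_cu_cf_c(\hat\theta_k)$ is within $\Theta n^{-1/2}$ of a number independent of $k\in\mathcal K$. Here we use $\sum_j\omega^{jk}=\sum_j\omega^{2jk}=0$, and the exceptional term $j=0$ costs $\Theta n^{-1/2}$. For $j\ne0$ we have $|\sum_{k\in\mathcal K}\omega^{-jk}|\le2$, and therefore $|\mathbf Ex_j^u|\le\Theta$. Apply (6) and Result 14 to $x_j^u$ with $q=20$. We obtain
$$\mathbf E\max_{j\ne0}|x_j^u|^2\le\Theta n^{0.7}.\tag7$$

*Step 2: proof of (4).* For fixed $\sigma$, the function $F=n^{-1/2}\sum_j\sigma_jx_j^c\overline{x_j^{c'}}$ satisfies (6). Resampling $\sigma_i$, for $i\neq0$, changes it by at most $n^{-1/2}|x_i^cx_i^{c'}|$. By (5), (7) and the Efron–Stein inequality, $\operatorname{Var}F\le\Theta n^{0.7}$. The same bound holds with every $\sigma_j$ replaced by $1$.

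So the matrix entries of the Hermitian forms $\|P_Sx^u\|^2$ and $\|x^u\|^2$ have variance at most $\Theta n^{1.7}$. Outside probability $\Theta n^{-0.2}$, both matrices are within $n^{0.95}/4$ of their means in Hilbert–Schmidt norm.

It remains to compare the means. For $|u|=1$, (5) gives
$$x_j^u=\alpha+\beta(\theta_j-\mathbf E\theta_j)+O\big(\Theta n^{-1/2}(1+\theta_j^2)\big),$$
where $\alpha,\beta$ are independent of $(\theta_j,\sigma_j)$. We have $\mathbf E\sigma_j(1+\theta_j^2)\le C\sqrt p$, and $\operatorname{Var}\theta_j$ is bounded below. Hence
$$\mathbf E\sigma_j|x_j^u|^2\le C\sqrt p\,\mathbf E(|\alpha|^2+|\beta|^2)+\frac\Theta n\le C\sqrt p\,\mathbf E|x_j^u|^2+\frac\Theta n.$$
Summing over $j$ proves (4).

*Step 3: the rounding.* Fix $(\theta,S)$ satisfying (4), property 1 and $\|\theta\|^2\le Cn$. The last condition fails with probability $O(1/n)$. Let $A$ be a rounding of $\theta$. Put $n_c=|\{k\in\mathcal K:\hat A_k=c\}|$ and $\bar n_c=\mathbf En_c$. Call $c\in\mathbb L_0$ *heavy* if $\bar n_c\ge\delta^8n/D$.

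Let $T$ consist of the real frequencies and those $k$ for which $\hat A_k$ is not heavy. Then
$$\mathbf E|T|\le2+\delta^8n+\delta^8\mathbf E\|A\|^2=o(t).$$
Each $n_c$ is a sum of independent indicators. So with probability $1-o(1)$, we have $|T|\le t$ and $n_c\ge\bar n_c/2$ for all heavy $c$.

For $u$ supported on heavy points, let $z^u$ have Fourier coefficients $u_{\hat A_k}$ off $T$ and zero on $T$. Then $\mathbf Ez^u=x^u$. Put $q(u)=\sum_c\bar n_c|u_c|^2$. By Jensen's inequality and the independence of the pairs $\pm k$,
$$\|x^u\|^2\le q(u),\qquad \mathbf E\|P_S(z^u-x^u)\|^2\le\frac{2|S|}n\,q(u).$$

Each matrix entry of the form $\|P_S(z^u-x^u)\|^2$ is a quadratic form in bounded centred variables, independent across the pairs $\pm k$. Its coefficients are the entries of $P_S$ in the Fourier basis, so its variance is at most $C\|P_S\|_{HS}^2\le Cn$. Thus, with probability $1-o(1)$, the matrix is within $n^{0.6}$ of its mean. Together with (4), this gives
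$$\|P_Sz^u\|^2\le C\sqrt p\,q(u)+Cn^{0.95}|u|^2\le\tfrac12\delta^6q(u)\le\delta^6\|z^u\|^2$$
for all $u$ supported on heavy points. The vectors $\hat z^u$ fill the range of $\Pi_{A,T}$. Taking adjoints shows that $A$ is good. ∎

## 4. Proof of Proposition 8

Write also $X_0=rY_0+\sqrt{1-r^2}\,G_0$, with $Y_0$ standard Gaussian. Truncate each $Y_j$ at $n^{1/4}$, then centre and normalize it. By the hypotheses, this moves the vector $Y$ a Euclidean distance $o_P(1)$. Because of the Gaussian component, $Q_n$ changes by $o(1)$ in $L^1$. We may therefore assume
$$\mathbf EY_j=0,\qquad \mathbf EY_j^2=1,\qquad|Y_j|\le2n^{1/4}.$$
We treat even and odd $n$ separately.

**Lemma 15.** *For every $r\in(0,1)$ and $\varepsilon>0$ there is $C$ such that, for large $n$, $Q_n=Q'+Q''$ with $Q',Q''$ invariant, $\|Q'\|_2\le C$ and $\|Q''\|_1\le\varepsilon$.*

Let $H_{a,b}(z)={:}z^a\bar z^b{:}$ be the complex Hermite polynomials, so that $H_{1,1}=|z|^2-1$. Put $T_{a,b}=n^{-1/2}\sum_{k\in\mathcal K}H_{a,b}(\lambda_k)$. For fixed $d\ge2$, let $\mathbf T_n$ list the eigenvalues at real frequencies and the $T_{a,b}$ with $1\le a+b\le d$. Note that $T_{1,1}=V_n+o_P(1)$.

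Under Gaussian input, $\mathbf T_n$ converges with all moments to a Gaussian vector $\mathbf T$. Its coordinates $U$ and $V$, the limits of $U_n$ and $T_{1,1}$, are independent of each other and of the rest.

**Lemma 16.** *Under the input of Proposition 8, $\mathbf T_n$ converges in distribution to the law with density $\ell_0(U,V)$ relative to the law of $\mathbf T$.*

*Proof of Proposition 8.* The function $Q_n$ is obtained from the corresponding density with parameter $\sqrt r$ by multiplying the Hermite component of degree $l$ by $r^{l/2}$. Fix $\varepsilon>0$. By Lemma 15, there are a fixed $d$ and invariant polynomials $P_n$ of degree at most $d$, bounded in $L^2$, with $\|Q_n-P_n\|_1\le2\varepsilon$.

Let $h_\alpha$, $\alpha\in\mathbb Z_{\ge0}^2$, be the orthonormal product Hermite basis of $L^2(\gamma)$. The invariant polynomials of degree at most $d$ have an orthogonal basis of bounded size. Its members are products of Hermite polynomials in the real-frequency eigenvalues with the sums
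$$m^{-q/2}\sum_{1\le k_1,\dots,k_q\le m\ \text{distinct}}h_{\alpha^1}(\lambda_{k_1})\cdots h_{\alpha^q}(\lambda_{k_q}),$$
where each $h_{\alpha^l}$ is nonconstant and even in $\operatorname{Im}z$. Their norms have positive limits. By inclusion–exclusion and the law of large numbers, each member is a fixed polynomial in $\mathbf T_n$ plus $o(1)$ in $L^2$; compare [6]. So any subsequence has a further subsequence along which $\|P_n-P(\mathbf T_n)\|_2\to0$ for a fixed polynomial $P$.

Test against $\chi(\mathbf T_n)$, with $\chi$ continuous and $|\chi|\le1$. Lemma 16 gives $|\mathbf E(P(\mathbf T)-\ell_0(U,V))\chi(\mathbf T)|\le2\varepsilon$. Hence $\mathbf E|P(\mathbf T)-\ell_0(U,V)|\le2\varepsilon$. It follows that
$$\limsup_n\mathbf E\min\big(1,|Q_n-\ell_0(U_n,V_n)|\big)\le4\varepsilon.$$
Since $\varepsilon$ is arbitrary, the proposition follows. ∎

*Proof of Lemma 15.* Let
$$\mathsf M_y(z)=\frac{\gamma_{\sqrt{1-r^2}}(z-ry)}{\gamma_1(z)}=\sum_\alpha r^{|\alpha|}h_\alpha(y)h_\alpha(z).$$
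Given $Y$, the likelihood ratio of $(\lambda_1,\dots,\lambda_m)$ is $\prod_k\mathsf M_{\hat Y_k}(\lambda_k)$. The real frequencies contribute factors whose $L^2$ norms are tight. Averaging over a larger group only lowers the norm. So it suffices to prove tightness of the norm of this product after averaging over permutations of $\{1,\dots,m\}$. We then let $Q''$ be the contribution of an exceptional set of $Y$ of probability at most $\varepsilon$.

The squared norm equals $\operatorname{per}(\Gamma)/m!$, where $\Gamma$ is the Gram matrix of the $\mathsf M_{\hat Y_k}$ in $L^2(\gamma)$. We bound it as Han and Niles-Weed do in [10]. Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $\Gamma/m$, and let $(\xi_k)$ be a circular complex Gaussian vector with covariance $\Gamma$. Wick's formula and the inequality of arithmetic and geometric means give, when $e_1>e_2$,
$$\frac{\operatorname{per}\Gamma}{m!}=\frac{\mathbf E\prod_k|\xi_k|^2}{m!}\le\frac{\mathbf E(m^{-1}\sum_k|\xi_k|^2)^m}{m!}=\sum_{l_1+l_2+\dots=m}\prod_ie_i^{l_i}\le e_1^m\prod_{i\ge2}\Big(1-\frac{e_i}{e_1}\Big)^{-1}.\tag8$$

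Put $v_k=\mathsf M_{\hat Y_k}-1$, $\zeta=m^{-1/2}\sum_kv_k$ and $\Sigma=m^{-1}\sum_kv_k\otimes v_k$. The nonzero $e_i$ are the nonzero eigenvalues of
$$\begin{pmatrix}1&\zeta^*/\sqrt m\\ \zeta/\sqrt m&\Sigma\end{pmatrix}.$$
If $\|\Sigma\|<1$, the Schur complement formula and interlacing give
$$1\le e_1\le1+\frac{\|\zeta\|^2}{m(1-\|\Sigma\|)},\qquad e_2\le\|\Sigma\|,\qquad\sum_{i\ge2}e_i\le\operatorname{Tr}\Sigma.$$
By (8), it is enough to show that $\operatorname{Tr}\Sigma$ and $\|\zeta\|$ are tight and that $\|\Sigma\|\le r^2+o_P(1)$.

*The trace.* We have $\|\mathsf M_y\|^2=(1-r^4)^{-1}e^{\beta_0|y|^2}$, where $\beta_0=2r^2/(1+r^2)<1$. Let $v(y)$ be $\mathsf M_y-1$ multiplied by a smooth cutoff, equal to $1$ for $|y|\le\log n$ and to $0$ for $|y|\ge2\log n$. Fix $\beta\in(\beta_0,1)$ and put $w(y)=e^{\beta|y|^2}1_{\{|y|\le3\log n\}}$. Differentiating Mehler's kernel gives
$$\|\nabla^qv(y')\|^2\le Cw(y)\qquad(|y'-y|\le1,\ 0\le q\le3).$$

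For every $\beta'<1$, Bernstein's inequality in finitely many directions gives $\mathbf P(|\hat Y_k|>u)\le Ce^{-\beta'u^2}$ for $u\le3\log n$. The same exponential moment argument applies if some $Y_j$ are replaced by standard Gaussians or by zero. In all these cases $\mathbf Ew(\hat Y_k)\le C$. Also $v_k=v(\hat Y_k)$ for all $k$, with probability $1-o(1)$. Hence $\operatorname{Tr}\Sigma$ is tight.

*The vector $\zeta$.* Let $F=\sum_{k=1}^m v(\hat Y_k)$. Lindeberg's replacement argument with the preceding bounds gives $\|\mathbf Ev(\hat Y_k)-\mathbf Ev(Z)\|\le Cn^{-1/2}$. Gaussian increments larger than $1$ are negligible here, since their probability is $e^{-cn}$ and $w\le e^{C\log^2n}$. As $\mathbf E\mathsf M_Z=1$, we have $\|\mathbf Ev(Z)\|\le1/n$. Thus $\|\mathbf EF\|\le C\sqrt n$.

Let a superscript $j$ mean that $Y_j$ is set to zero. Throughout the range $|Y_j|\le2n^{1/4}$,
$$\|\partial_j^2F\|\le\frac Cn\sum_kw(\hat Y_k^j)^{1/2}.$$
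The right side is independent of $Y_j$ and bounded in $L^2$. Taylor's formula and $\mathbf EY_j^4\le C$ give
$$\mathbf E\|F-F^j\|^2\le2\mathbf E\|(\partial_jF)^j\|^2+C\le4\mathbf E\|\partial_jF\|^2+C.$$
By Parseval's identity, $\sum_j\|\partial_jF\|^2\le C\sum_k\|\nabla v(\hat Y_k)\|^2$. The Efron–Stein inequality, applied to each Hermite coordinate, now gives $\mathbf E\|F-\mathbf EF\|^2\le Cn$. Hence $\|\zeta\|$ is tight.

*The norm of $\Sigma$.* Tightness of $\|\zeta\|$ implies $m^{-1}\sum_kh_\alpha(\hat Y_k)\to0$ in probability for $\alpha\ne0$. Expanding products of Hermite polynomials, we see that the entries of $\Sigma$ converge to those of $\operatorname{diag}(r^{2|\alpha|})_{\alpha\ne0}$. Fix $r_1\in(r,1)$. The trace of $\Sigma$ over $|\alpha|>d$ is at most $(r/r_1)^{2d}$ times the full trace for the parameter $r_1$, which is tight. Therefore $\|\Sigma\|\le r^2+o_P(1)$. ∎

*Proof of Lemma 16.* Let $q=a+b$. Wick ordering is multilinear, and the real frequencies contribute $o_P(1)$. We get the following analogue of the trace formula of [2]:
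$$T_{a,b}=n^{(1-q)/2}\sum_{j_1+\dots+j_a-j_{a+1}-\dots-j_q\equiv0}{:}X_{j_1}\cdots X_{j_q}{:}+o_P(1).\tag9$$
In a Wick product, an index $j$ of multiplicity $e$ contributes the monic Hermite polynomial $\mathrm{He}_e(X_j)$.

We show that repeated indices are negligible unless $(a,b)=(1,1)$. Fix a partition of the positions into blocks of equal indices. Split each $\mathrm{He}_e(X_j)$ into its mean and its centred part. Products of centred parts over different index sets are orthogonal. Ignoring the congruence, the $L^2$ norm of each resulting sum is thus at most $C\sqrt n$ times one factor for each block, namely
$$n^{1-e/2}\max_j|\mathbf E\,\mathrm{He}_e(X_j)|\qquad\text{or}\qquad n^{(1-e)/2}\max_j\big(\operatorname{Var}\mathrm{He}_e(X_j)\big)^{1/2}.$$
The means vanish for $e\le2$, and $\mathbf E|X_j|^l\le Cn^{(l-4)/4}$ for $l\ge4$. So these factors are at most $1$ for $e=1$, $O(n^{-1/2})$ for $e\ge2$, and $O(n^{-1})$ for $e\ge4$.

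If some block has a nonzero coefficient in the congruence, its index takes boundedly many values once the others are fixed. This gains a factor $O(n^{-1/2})$, and any repetition then makes the sum negligible. Otherwise all blocks have even size. In that case the sum is negligible unless there is just one block, of size two, which means $(a,b)=(1,1)$.

So, apart from $X_0$ and $V_n$, the coordinates of $\mathbf T_n$ are multilinear forms up to $o_P(1)$. The coefficient of $X_j$ in each form has $L^2$ norm $O(n^{-1/2})$. The same holds in $L^4$, by hypercontractivity for multilinear forms in centred variables with bounded fourth moments.

As in the invariance principle of [14], replace the pairs $(X_j,X_j^2-1)$, $j\ne0$, one at a time by Gaussian pairs with the same covariance. For a test function with bounded derivatives up to order three, each replacement costs at most
$$Cn^{-3/2}+C\,\mathbf E\min\big(X_j^4/n,\ X_j^6/n^{3/2}\big)=o(1/n),$$
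by uniform integrability. After the replacement, all coordinates other than $T_{1,1}$ have the same joint limit as under Gaussian input. The coordinate $T_{1,1}$ tends to $M_3U+\sqrt\tau N$, with $N$ an independent standard Gaussian. This law has density $\ell_0(U,V)$ relative to that of $\mathbf T$. ∎

## 5. Proofs of Theorems 4 and 5

Bounded Lipschitz functions are dense in $L^1$ of the law of $W$. So by (1), we may compute under Gaussian input with a bounded Lipschitz weight $\chi(W_n)$ in place of $Q_n$. The limiting error is arbitrarily small, uniformly over all events. We also use a theorem of Prokhorov [15].

**Result 17.** *If i.i.d. real variables have finite variance and a nonzero absolutely continuous part, their standardized sums converge to $N(0,1)$ in total variation.*

*Proof of Theorem 4.* Under Gaussian input the conjugate pairs are independent, and the real frequencies contribute $o_P(1)$ to $S_n$. The ordinary central limit theorem gives $(S_n,W_n)\stackrel d\to(S,W)$, where
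$$S=a_f\xi+b_fV+S^\perp.$$
Here $S^\perp$ is centred Gaussian, independent of $W$, with variance $2\operatorname{Var}f_e(Z)-a_f^2-2b_f^2$. The tilt by $\ell(W)$ leaves $S^\perp$ unchanged. It gives $\xi$ the density $\rho_*$ and makes $V$ an independent $N(0,M_4-1)$ variable. This proves convergence in distribution.

For total variation it suffices to show that $\mathbf E\chi(W_n)1_B(S_n)\to\mathbf E\chi(W)1_B(S)$, uniformly in Borel sets $B$. Write $(S_n,W_n)=(S_n',W_n')+(S_n'',W_n'')$, where the second term is the centred contribution of the first $\lfloor\varepsilon m\rfloor$ conjugate pairs. The two terms are independent. Replacing $W_n$ by $W_n'$ costs $O(\sqrt\varepsilon)$, and so does the corresponding replacement in the limit.

By Result 17, $S_n''$ converges in total variation to a nondegenerate Gaussian variable $S''$. The functions $u\mapsto\mathbf P(u+S''\in B)$ are bounded and Lipschitz uniformly in $B$. So the weak convergence of $(S_n',W_n')$ gives the required uniform convergence, up to $O(\sqrt\varepsilon)$. Now let $\varepsilon\to0$. ∎

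*Proof of Theorem 5.* Let $\Xi_n$ be the process of eigenvalues in $D_n$. Under Gaussian input, the eigenvalues in the upper half-plane are $m$ independent points with law $2\gamma$ restricted to that half-plane. The Poisson approximation of the binomial law puts $\Xi_n$ within $O(\gamma(D_n))$ of the stated process.

Replace each point in $D_n$, along with its conjugate, by an independent sample conditioned to avoid $D_n$. The new configuration is independent of $\Xi_n$. The resulting change in $W_n$ is a normalized sum of independent vectors, with total variance at most
$$C\int_{D_n}(1+|z|^4)\,d\gamma=o(1).$$
Absorbing the mean of this change, we get $W_n=W_n'+o_P(1)$ with $W_n'$ independent of $\Xi_n$. Hence
$$\mathbf E\chi(W_n)1_B(\Xi_n)-\mathbf E\chi(W)\,\mathbf P(\Xi_n\in B)\longrightarrow0$$
uniformly in $B$. Since $\mathbf E\chi(W)\to\mathbf E\ell(W)=1$ as $\chi$ approximates $\ell$, the theorem follows. ∎
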